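\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Ho}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Vector Fields on the Torus Whose Clusters\\
No Local Real Symmetric Laplacian Can Find}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Directed graphs are often clustered through a real symmetric
Laplacian. We prove a worst-case lower bound for this approach in the
model of Perrault-Joncas and Meil\u{a}, where the asymmetry of the graph
comes from a vector field on a manifold. On the uniformly sampled flat
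torus of dimension at least two, we construct finitely many smooth
fields whose diffusions each have $K$ arbitrarily well separated
metastable clusters. Consider any real self-adjoint second order elliptic
operator whose coefficients are computed from the field within a small
fixed radius, by a rule that respects isometries. Up to a volume
preserving change of variables, this operator is the same for all our
fields. Consequently, any algorithm that sees only its spectrum and its
sampled eigenfunctions has accuracy near the chance level $1/K$ on one of
them. This covers the limit of the Weighted Cut Laplacian and all its
local second order modifications. We prove the same bound on finite
grids, for local reweightings of the nodes and existing edges. The
restriction on the order is necessary: a local real symmetric operator of
order four recovers the clusters.
\end{abstract}

\section{Motivation}

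Spectral methods are best understood for symmetric matrices. A directed
graph with affinity matrix $A$ is therefore commonly replaced by a
symmetric surrogate, such as $A+A^T$, $A^TA$, their degree corrected
versions \cite{sp11,klus22}, or the Laplacian of the Weighted Cut (WCut)
\cite{mp07}. These constructions are \emph{local}: each entry is computed
from a small neighborhood in the graph.

Perrault-Joncas and Meil\u{a} \cite{pjm14} introduced a setting in which
one can ask what such a surrogate retains. Their nodes are sampled from a
manifold, and a vector field $r$ biases the edges. They found that the
WCut Laplacian tends to a Laplacian with a potential proportional to
$\nabla\cdot r$, and argued that this potential helps to find the clusters
created by the flow. To recover $r$ itself they used a non-symmetric
operator.

The divergence is only part of the field, so one may hope to do better
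with another symmetrization. For gradient fields this hope is justified:
a small local change to the WCut reproduces the directed diffusion exactly
(Section \ref{sec:local}). There is also much room for further changes.
The edge weights could favor the direction of the flow, or depend on its
shear, or be learned from examples.

This paper shows that no such change works for all fields. Particular
symmetrizations are known to fail on particular graphs \cite{sp11,clsz19}.
Our bound holds simultaneously for all local second order symmetrizations
and all ways of using their eigenvectors, and it gives the largest
possible error, that of guessing.

Section \ref{sec:model} defines the problem. Section \ref{sec:lower}
gives the lower bound, first for limit operators and then for finite
graphs. Section \ref{sec:recovery} shows that the obstruction disappears
at order four. Section \ref{sec:discussion} discusses earlier work and the
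scope of the results. The estimates on the diffusion are in the Appendix.

\section{Model and Problem Definition}\label{sec:model}

Throughout, $\M=\RR^d/\ZZ^d$ is the flat torus, $d\ge2$, and the sampling
density is uniform. For a smooth vector field $r$, the kernel of
\cite{pjm14} can be written as
\begin{equation}\label{eq:kernel}
k_\epsilon(z,z')=h_\epsilon(z'-z)
\Big[1+\tfrac14\big(r(z)+r(z')\big)\cdot(z'-z)\Big].
\end{equation}
We take $h_\epsilon$ radial, supported in a ball of radius
$O(\sqrt\epsilon)$, with mass one and variance $2\epsilon$ in each
coordinate. As $\epsilon\to0$, the generator of the associated random walk
tends to
\[
\Ho_r=\Delta+r\cdot\nabla .
\]
Up to the normalization of $r$, this is the operator $\Ho_{aa}^{(1)}$ of
\cite{pjm14}. We write $P_u=e^{u\Ho_r}$, and $P_u(z,\cdot)$ for the law at
time $u$ of the diffusion started at $z$.

\subsection{Local symmetrizations}\label{sec:local}

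A symmetric graph Laplacian is described by edge weights, a diagonal term
and node weights. Their continuous counterparts are a conductivity $a$, a
potential $V$ and a weight $\mu$.

\begin{definition}\label{def:local}
A \emph{$\rho$-local symmetrization} assigns to each smooth field $r$ an
operator
\[
W_rf=\mu_r^{-1}\big(-\nabla\cdot(a_r\nabla f)+V_rf\big)
\]
with smooth real coefficients, where $a_r$ is a symmetric positive definite
matrix and $\mu_r>0$. We require that whenever $\iota$ is an isometry of
$\M$ and $\iota_*r=r'$ on the ball of radius $\rho$ around $\iota z$,
\[
a_{r'}(\iota z)=d\iota\,a_r(z)\,d\iota^T,\qquad
V_{r'}(\iota z)=V_r(z),\qquad \mu_{r'}(\iota z)=\mu_r(z).
\]
The symmetrization is \emph{isotropic} if $a_r(z)$ is always a multiple of
the identity.
\end{definition}

The condition says that the rule sees only a neighborhood of each point
and has no access to the latent coordinates. The dependence on $r$ is
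otherwise arbitrary, and need not be continuous.

Here are some examples, all obtained by Taylor expansion of
\eqref{eq:kernel}. The normalized Laplacians of $A+A^T$ and $A^TA$ give
multiples of $-\Delta$. With $D$ the matrix of out-degrees, the WCut
Laplacian $I-D^{-1/2}\frac{A+A^T}{2}D^{-1/2}$ gives
$-\Delta+\frac12\nabla\cdot r$. Replacing the arithmetic mean of $A_{ij}$
and $A_{ji}$ by their geometric mean gives
\begin{equation}\label{eq:witten}
-\Delta+\tfrac12\nabla\cdot r+\tfrac14|r|^2 .
\end{equation}
If $r=\nabla F$, then \eqref{eq:witten} equals $-e^{F/2}\Ho_re^{-F/2}$, by
the classical ground state transformation. Dividing its eigenfunctions by
the first one then gives exactly the eigenfunctions of $\Ho_r$.

\subsection{From the diffusion to its clusters}

As in \cite{ms01,dhfs00}, we regard a cluster as a set within which the
walk forgets its starting point long before it escapes.

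\begin{definition}\label{def:clusters}
Disjoint sets $C_1,\dots,C_\kappa$ with union $U$ are
\emph{$(\eta,t,T)$-clusters} of $r$ if $\vol(C_k)\ge(1-\eta)/\kappa$ for
all $k$ and, for all $k$ and all $u\in[t,T]$,
\begin{itemize}
\item[(C1)] $P_u(z,C_k)\ge1-\eta$ for $z\in C_k$;
\item[(C2)] $\|P_u(z,\cdot)-P_u(z',\cdot)\|_{TV}\le\eta$ for $z,z'\in C_k$;
\item[(C3)] $P_u(z,U)\ge1-\eta$ for $z\in\M$.
\end{itemize}
\end{definition}

For small $\eta$ there is no doubt about which points of $U$ belong
together. The total variation distance in (C2) is at most $\eta$ within a
cluster and at least $1-2\eta$ between clusters.

Let $z_1,\dots,z_n$ be independent uniform points. A \emph{spectral
algorithm} receives all eigenvalues of $W_r$, the values of all its
eigenfunctions at these points, and the weights $\mu_r(z_\alpha)$. The
$L^2(\mu_r)$-orthonormal basis of each eigenspace is chosen uniformly at
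random, so that the choice carries no information. The algorithm returns
one of $K$ labels for each point, by any measurable and possibly randomized
procedure. Its \emph{accuracy} is the fraction of correct labels under the
best permutation of their names. Points outside $U$ count as correct.

\section{A Lower Bound for Symmetric Laplacian Type Operators}
\label{sec:lower}

\begin{theorem}\label{thm:main}
Let $d\ge2$, $K\ge2$, $N\ge3$ and $0<\eta\le1/6$. There are $\rho_0>0$ and
$n_0$ such that, for each $\rho\le\rho_0$, there is a finite family of
smooth fields $r_s$ on $\M$, with $\|r_s\|_\infty\le2\rho^{-4}$ and the
following properties.
\begin{itemize}
\item[(a)] Each $r_s$ has $(\eta,\rho^{-2},\rho^{-N})$-clusters. Their
union $U$ does not depend on $s$. Their number $\kappa(s)$ ranges over all
divisors of $K$.
\item[(b)] For every $\rho$-local symmetrization there are an operator
$W^0$, a weight $\mu^0$, and volume preserving diffeomorphisms $F_s$ equal
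to the identity on $U$, such that for all $s$ and all smooth $f$,
\[
(W_{r_s}f)\circ F_s=W^0(f\circ F_s),\qquad \mu_{r_s}\circ F_s=\mu^0 .
\]
If the symmetrization is isotropic, every $F_s$ is the identity.
\item[(c)] For every $\rho$-local symmetrization, every $n\ge n_0$ and every
spectral algorithm, there is an $s$ with $\kappa(s)=K$ for which the
expected accuracy is at most $1/K+\eta$.
\end{itemize}
\end{theorem}

The fields are chosen before the symmetrization, and neither they nor
$\rho$ depend on $n$ or $\epsilon$. The rule may thus inspect a fixed
fraction of the manifold around each point. Random labels attain expected
accuracy at least $1/K$, so this constant cannot be lowered.

Call the \emph{mixing time} the first $u$ at which all the laws
$P_u(z,\cdot)$ are within total variation $1/2$ of one another.

\begin{corollary}
Among these fields there are two, with mixing times at most $2\rho^{-2}$
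and at least $\rho^{-N}$ respectively, to which every $\rho$-local
symmetrization assigns the same spectrum.
\end{corollary}

\begin{proof}
Take $\kappa=1$ and $\kappa=K$. In the first case, (C2) and (C3) bound all
distances at time $2\rho^{-2}$ by $3\eta$. In the second, (C1) gives a
distance of at least $1-2\eta$ at time $\rho^{-N}$.
\end{proof}

We now describe the fields and prove parts (b) and (c). Part (a) is proved
in the Appendix.

\subsection{The vector fields}\label{sec:fields}

Let $m$ be a multiple of $2K$. It depends only on $K$ and $\eta$, and is
fixed in Section \ref{sec:chance}. We then take $\rho$ small, and put
\[
\beta=\rho^{-3/2},\qquad \gamma=\rho^{-4}.
\]
Write $x,y$ for the first two coordinates. The positions $x_j=j/m$ cut the
torus into \emph{strips}, strip $i$ being $x_i<x<x_{i+1}$. Let $\xi(x)$ be
the distance from $x$ to the nearest $x_j$, divided by $\rho$. Fix smooth
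functions $g,b,\chi:[0,\infty)\to[0,1]$ with
\[
\begin{array}{ll}
g=1\text{ on }[0,1],& g=0\text{ on }[2,\infty),\\
b=0\text{ on }[0,5],& b=1\text{ on }[6,\infty),\\
\chi=0\text{ on }[0,9],& \chi=1\text{ on }[10,\infty).
\end{array}
\]
For $s\in\{\pm1\}^m$, extended periodically to $\ZZ$, define
\begin{equation}\label{eq:field}
r_s=\beta\,b(\xi)\,e_1-\gamma\,\chi(\xi)\sin(2\pi Ky-\pi i)\,e_2
+s_j\,\beta\,g(\xi)\,e_2 ,
\end{equation}
where $i$ is the strip containing $x$ and $x_j$ is the position nearest to
$x$. This is a smooth field on $\M$, of norm at most $2\rho^{-4}$.

The first term carries the walk from each strip to the next. The second
pulls it toward one of the $K$ \emph{lanes} of strip $i$, at the heights
\[
\ell_{i,v}=\frac vK+\frac i{2K},\qquad v\in\ZZ/K\ZZ .
\]
Each lane points exactly midway between two lanes of the next strip. The
third term breaks the tie. It is a thin \emph{jet} along $x=x_j$, which the
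walk crosses by diffusion alone, and which pushes it slightly up or down
according to $s_j$. Thus the walk changes lane by $s_j/(2K)$ at the $j$-th
jet.

To describe the resulting clusters, unroll the $x$ coordinate and define
the boxes
\[
Q_{i,v}=\Big\{x_i+15\rho\le x\le x_{i+1}-15\rho,\quad
|y-\ell_{i,v}|\le\tfrac1{2K}-\sqrt\rho\Big\}.
\]
Let $J_0=0$ and $J_i-J_{i-1}=(s_i-1)/2$. For $k\in\ZZ/K\ZZ$, \emph{track}
$k$ is $\bigcup_{i\in\ZZ}Q_{i,k+J_i}$. The clusters are the projections of
the tracks to $\M$.

We have $Q_{i+m,v}=Q_{i,v}+e_1$ and $J_{i+m}=J_i+J_m$. Hence tracks $k$ and
$k'$ have the same projection if $k-k'$ is a multiple of $J_m$ modulo $K$,
and disjoint projections otherwise. There are
\[
\kappa(s)=\gcd(K,J_m)
\]
clusters, of equal volume, and every divisor of $K$ occurs. Their union $U$
consists of all the boxes. It has volume $(1-30m\rho)(1-2K\sqrt\rho)$.

\subsection{The direction of a jet is invisible}

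\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Where $\xi\ge3$, the ball of radius $\rho$ misses the jets, so the
coefficients of $W_{r_s}$ do not depend on $s$. Where $\xi\le4$, put
$u=x-x_j$. By locality, the coefficients there are those assigned to the
single jet $s_j\beta g(|u|/\rho)e_2$.

This jet is invariant under translations of coordinates $2,\dots,d$, under
$u\mapsto-u$, and under reflections of coordinates $3,\dots,d$. Reflecting
$y$ changes its sign. Definition \ref{def:local} therefore implies:
\begin{itemize}
\item $V$, $\mu$ and the diagonal entries of $a$ are even functions of $u$
alone, independent of $s_j$;
\item the off-diagonal entries with an index at least $3$ vanish;
\item $a^{12}=s_j\,c(u)$, where $c$ is odd.
\end{itemize}
Also $c=0$ for $3\rho\le|u|\le4\rho$, because there the coefficients do not
depend on $s_j$. Since $c/a^{11}$ is odd, the function
\[
\varphi(u)=\int_{-4\rho}^{u}\frac{c(u')}{a^{11}(u')}\,du'
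\]
vanishes for $3\rho\le|u|\le4\rho$, on \emph{both} sides of the jet.

Let $F_s$ replace $y$ by $y+s_j\varphi(x-x_j)$ in each slab
$|x-x_j|\le4\rho$, and be the identity elsewhere. It is a volume preserving
diffeomorphism that fixes $U$ pointwise. For $\tilde f=f\circ F_s$,
completing the square gives, in each slab,
\[
\big(a^{11}f_x^2+2s_jc\,f_xf_y+a^{22}f_y^2\big)\circ F_s
=a^{11}\tilde f_x^2+\Big(a^{22}-\frac{c^2}{a^{11}}\Big)\tilde f_y^2 .
\]
The remaining terms are unchanged, since their coefficients do not depend
on $y$ in the slabs. So the forms $\int(\nabla f\cdot a\nabla f+Vf^2)$ and
$\int\mu f^2$, written in terms of $\tilde f$, do not depend on $s$. They
define $W^0$ and $\mu^0$. In the isotropic case $c=0$, and hence
$\varphi=0$.
\end{proof}

This explains why the forward drift is switched off near the jets. A drift
across a jet would break the symmetry $u\mapsto-u$, and an anisotropic rule
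could then transmit a net displacement from one side to the other.

\subsection{Accuracy of spectral algorithms}\label{sec:chance}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
Draw $s$ uniformly. Let $\zeta_1,\dots,\zeta_n$ be independent uniform
points, independent of $s$, and set $z_\alpha=F_s(\zeta_\alpha)$. Given $s$,
the $z_\alpha$ are independent and uniform. By (b), the input of the
algorithm can be taken to be the spectral data of $W^0$ at the
$\zeta_\alpha$. Thus the $\zeta_\alpha$ and the output labels
$\hat k_\alpha$ are jointly independent of $s$. Moreover $z_\alpha\in U$ if
and only if $\zeta_\alpha\in U$, and then the two points are equal.

Let $\omega=e^{2\pi\sqrt{-1}/K}$ and $\theta=\cos(\pi/K)<1$. For
$1\le p<K$ and $0\le i,i'\le m$, independence of the signs gives
\begin{equation}\label{eq:fourier}
\big|\E\,\omega^{p(J_i-J_{i'})}\big|\le\theta^{|i-i'|}.
\end{equation}
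The event $\{\kappa(s)=K\}=\{J_m\equiv0 \bmod K\}$ therefore has probability
at least $1/K-\theta^m$. This is at least $1/(2K)$ for large $m$. On this
event, a point of $Q_{i,v}$ has true label $v-J_i$.

Let $i_\alpha\in\{0,\dots,m-1\}$ be the strip of $\zeta_\alpha$, and if
$\zeta_\alpha\in U$ let $Q_{i_\alpha,v_\alpha}$ be its box. Fix a
permutation $\sigma$ of the labels. By Fourier inversion on $\ZZ/K\ZZ$, the
fraction of the sample that lies in $U$ and satisfies
$\sigma(\hat k_\alpha)=v_\alpha-J_{i_\alpha}$ is at most
\[
\frac1K+\frac1K\sum_{p=1}^{K-1}|G_{\sigma,p}|,\qquad
G_{\sigma,p}=\frac1n\sum_{\alpha:\,\zeta_\alpha\in U}
\omega^{p(\sigma(\hat k_\alpha)-v_\alpha+J_{i_\alpha})}.
\]
Average first over $s$, using \eqref{eq:fourier}. Since each strip has
probability at most $2/m$,
\[
\E|G_{\sigma,p}|^2\le\frac1{n^2}\,\E\sum_{\alpha,\alpha'}
\theta^{|i_\alpha-i_{\alpha'}|}\le\frac1n+\frac4{m(1-\theta)} .
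\]
We bound the maximum of the error terms over $\sigma$ by their sum. The
expected accuracy, conditioned on $\kappa(s)=K$, is then at most
\[
\frac1K+2K\cdot K!\,\Big(\frac1n+\frac4{m(1-\theta)}\Big)^{1/2}
+\big(1-\vol(U)\big).
\]
Choose $m$ and $n_0$ so that the second term is at most $\eta/2$, and then
$\rho_0$ so that the third is too. Some $s$ with $\kappa(s)=K$ does no
better than the average.
\end{proof}

\subsection{Finite graphs}

The loss also occurs before any limit is taken. Let $A^s$ be the directed
graph on the grid $(L^{-1}\ZZ/\ZZ)^d$ with the nearest neighbor version of
\eqref{eq:kernel},
\[
A^s_{z,z+e/L}=1+\frac1{4L}\big(r_s(z)+r_s(z+e/L)\big)\cdot e,
\qquad e\in\{\pm e_1,\dots,\pm e_d\}.
\]
These affinities are positive for large $L$. The walk jumps at the rates
$L^2A^s$, and in Definition \ref{def:clusters} we read volume as the
fraction of nodes.

A \emph{reweighting of radius $R$} attaches a value, in any set, to each
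node and each undirected edge of the grid. The value may depend in any way
on the isomorphism type of the weighted directed graph within $R$ hops,
with that node or unordered edge marked. The entries of the WCut Laplacian
are an example.

\begin{theorem}\label{thm:finite}
For the fields of Theorem \ref{thm:main} and all sufficiently large $L$:
\begin{itemize}
\item[(a)] the clusters of $r_s$, restricted to the grid, are
$(2\eta,\rho^{-2}+1,\rho^{-N})$-clusters of $A^s$;
\item[(b)] every reweighting of radius at most $\rho L/2$ produces the same
weighted undirected graph for all $s$;
\item[(c)] any algorithm given this graph, and even the positions of its
nodes, has expected accuracy at most $1/K+2\eta$ for some $s$ with
$\kappa(s)=K$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) is proved in the Appendix. For (b), the neighborhood of a node or
edge has width at most $2\rho$ in $x$. If it lies in $\{\xi\ge2\}$, its
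affinities do not depend on $s$. Otherwise it lies in a slab
$|x-x_j|\le5\rho$, where the field is a single jet. Some reflection
$y\mapsto y_0-y$ of the grid maps the marked node or unordered edge to
itself. It is an isomorphism between the marked neighborhoods for $s_j=1$
and $s_j=-1$, so the value is the same for both.

For (c), the output is independent of $s$, and each strip contains at most
a fraction $2/m$ of the nodes. The computation of Section \ref{sec:chance}
applies with the grid as the sample.
\end{proof}

The grid has diameter of order $L$. So a reweighting that works on all
these graphs must have radius proportional to the diameter.

\section{Recovery by a Fourth Order Operator}\label{sec:recovery}

The operator $\Ho_r^*\Ho_r$ on $L^2(\M)$ is real and self-adjoint. Its
coefficients are local in $r$ and respect isometries. It falls outside
Definition \ref{def:local} because it has order four. Its matrix
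counterpart is $(I-P)^T(I-P)$, where $P=D^{-1}A$, and clustering by the
singular vectors of $I-P$ was proposed by Cole and Kirkland
\cite{ck21,cole21}. The following version of their idea applies to our
fields.

\begin{theorem}\label{thm:four}
Let $r$ be any smooth field on $\M$ with $(\eta,t,T)$-clusters
$C_1,\dots,C_K$, where $\eta\le1/6$ and $1\le t\le T/2$. Let $\Pi$ be the
orthogonal projection onto the $K$ lowest eigenfunctions of
$\Ho_r^*\Ho_r$. Then, for a constant $c_d$ depending only on $d$,
\[
\|(I-\Pi)\1_{C_k}\|_2\le\varepsilon:=
2\sqrt\eta+c_d\,(1+\|r\|_\infty)^{d/2}\,\frac tT .
\]
The test $\Pi(z,z')>1/2$ on the kernel of $\Pi$ decides correctly whether
$z$ and $z'$ lie in a common cluster, except on a set of pairs of measure
at most $12K^2\varepsilon^2$.
\end{theorem}

For the fields of Theorem \ref{thm:main},
$\varepsilon=2\sqrt\eta+O(\rho^{N-2d-2})$, which can be made arbitrarily
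small.

\begin{proof}
Write $\Ho=\Ho_r$ and $u_0=(1+\|r\|_\infty)^{-2}$. Girsanov's formula and
the Cauchy--Schwarz inequality give
$|P_uf|^2\le e^{u\|r\|_\infty^2/2}\,e^{u\Delta}(f^2)$. Hence
\[
\|P_uf\|_2\le2\|f\|_2\quad(u\le u_0),\qquad
\|P_uf\|_\infty\le\Gamma\|f\|_2\quad(u\ge u_0),
\]
with $\Gamma=O_d(u_0^{-d/4})$.

Pick $z_k\in C_k$. Let $f\in H^2(\M)$ satisfy the $K$ linear conditions
$P_{t+u_0}f(z_k)=0$, and put $\bar f=P_{u_0}f$. By (C2),
$|P_t\bar f|\le2\eta\|\bar f\|_\infty$ on $U$. By (C3),
$\|P_{2t}\bar f\|_\infty\le3\eta\|\bar f\|_\infty\le\frac12\|\bar f\|_\infty$.
The identities
\[
\bar f=P_{2t}\bar f-\int_{u_0}^{u_0+2t}P_u\Ho f\,du,\qquad
f=\bar f-\int_0^{u_0}P_u\Ho f\,du
\]
now give $\|f\|_2\le(4t\Gamma+2)\|\Ho f\|_2$. By the min-max principle, the
$(K+1)$-st smallest singular value of $\Ho$ is at least
$(4t\Gamma+2)^{-1}$.

Let $q_k=(T-t)^{-1}\int_t^TP_u\1_{C_k}\,du$. Then
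$\|\Ho q_k\|_\infty\le2/T$, so $\|(I-\Pi)q_k\|_2\le2(4t\Gamma+2)/T$. By
(C1), $|q_k-\1_{C_k}|\le\eta$ on $U$, and so
$\|q_k-\1_{C_k}\|_2\le2\sqrt\eta$. This proves the first claim.

Let $\Pi_0$ project onto the span of the $\1_{C_k}$. Both projections have
rank $K$, so
\[
\|\Pi-\Pi_0\|_{HS}^2
=2\sum_k\frac{\|(I-\Pi)\1_{C_k}\|_2^2}{\vol(C_k)}\le3K^2\varepsilon^2 .
\]
The kernel of $\Pi_0$ is at least one on each $C_k\times C_k$ and zero
elsewhere. Chebyshev's inequality completes the proof.
\end{proof}

\section{Discussion}\label{sec:discussion}

These results show how far the WCut analysis of \cite{pjm14} can be
improved. One extra term makes the WCut limit exact for gradient fields.
For general fields, no local second order modification has a worst-case
guarantee better than chance. The results also support the use of a
non-symmetric operator in the recovery algorithm of \cite{pjm14}. By
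Theorem \ref{thm:main}(b), even all isotropic local symmetrizations taken
together do not determine the clusters, or their number.

Later work on this model and its relatives derives the limits of specific
operators. Yuan, Calder and Osting \cite{yco22} treat PageRank.
Debaussart-Joniec, Blanchard and Kalogeratos \cite{dbk26} treat Finsler
kernels, and show that the symmetric part gives a weighted Laplacian while
the antisymmetric part gives the drift. In the clustering literature,
\cite{sp11} compares several symmetrizations, and \cite{clsz19} gives a
block model whose structure is lost in $A+A^T$. We know of no earlier lower
bound that holds for all local rules.

Two ideas in the proof are borrowed. Defeating a local rule with isomorphic
neighborhoods is standard in distributed computing \cite{linial92}. Here
the local stage is followed by an unrestricted global computation, so the
entire output has to coincide. Hiding an anisotropic conductivity by a
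diffeomorphism is an observation of Tartar in inverse problems, reported in
\cite{kv84}. What is new is a family of fields that forces every local rule
into this ambiguity, while the hidden signs control the clusters.

The lower bound is a worst-case statement. It uses strong fields and exact
symmetries of the torus, and we have not optimized $\rho_0$. For random
samples it concerns the limit operator, while the finite version concerns
grids and adds no new edges. It does not cover complex Hermitian matrices
\cite{clsz19}, whose phases can record the direction of a jet. Nor does it
cover global symmetrizations, such as those based on the stationary
distribution \cite{chung05,zhs05} or on effective resistances
\cite{fitch18}. Finally, for an anisotropic rule it matters that the
coordinates are latent: an algorithm that also knew the flat metric could
read off the entry $a^{12}$.

\appendix
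\section*{Proof of Theorem \ref{thm:main}(a)}

Fix $d,K,m,N$ and let $\rho\to0$. All estimates are uniform in $s$ and in
the starting points. Put $t=\rho^{-2}$, $T=\rho^{-N}$ and
$\delta=\rho^{0.65}$. The volumes and the number of clusters were computed
in Section \ref{sec:fields}. We show that (C1)--(C3) hold with $o(1)$ in
place of $\eta$.

The first two coordinates of the diffusion, with $X$ unrolled, satisfy
\begin{align*}
dX&=\beta b(\xi(X))\,du+dB^1,\\
dY&=\big[s_j\beta g(\xi(X))-\gamma\chi(\xi(X))\sin(2\pi KY-\pi i)\big]du+dB^2 .
\end{align*}
Here $B^1,B^2$ are independent Brownian motions with variance $2$ per unit
time. The other coordinates are independent Brownian motions on circles.

\paragraph{Step 1: a good event.}
Let $\mathcal G$ be the event that, within $[0,T+1]$,
\begin{itemize}
\item[(G1)] $|B^l_v-B^l_u|\le\rho^{-0.01}\sqrt{v-u}+\rho^2$ for $l=1,2$ and
all $u\le v$;
\item[(G2)] every interval of length $\rho^{1.9}$ contains times $u<v$ with
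$B^1_v-B^1_u>40\rho$.
\end{itemize}
This event has probability $1-o(1)$. For (G1), take a time grid of mesh
$\rho^5$. An increment between two grid points exceeds the first term with
probability at most $2e^{-\rho^{-0.02}/4}$. The oscillation in a cell
exceeds $\rho^2/2$ with probability exponentially small in $1/\rho$. There
are only polynomially many such events. For (G2), take a grid of mesh
$\rho^2$. Each interval contains at least $\rho^{-0.1}-2$ consecutive cells,
and their increments independently exceed $40\rho$ with a fixed positive
probability. A union bound over the first of these cells finishes the
argument.

Steps 2 and 3 are deterministic on $\mathcal G$. They apply from any
starting time up to $T$.

\paragraph{Step 2: the motion of $X$.}
By (G1) and the arithmetic-geometric mean inequality,
$|B^1_v-B^1_u|\le\rho/2+\beta(v-u)/2$. So if $\xi(X)\ge6$ throughout
$[u,v]$, then
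\begin{equation}\label{eq:speed}
\tfrac12\beta(v-u)-\tfrac12\rho\le X_v-X_u
\le\tfrac32\beta(v-u)+\tfrac12\rho .
\end{equation}
In particular, $X$ never crosses backward an interval of length $\rho$
contained in $\{\xi\ge6\}$. It follows that $X$ never retreats by $14\rho$.

The drift of $X$ is nonnegative, so by (G2) it cannot stay in an interval
of length $40\rho$ for time $\rho^{1.9}$. Hence it advances by $26\rho$
within time $\rho^{1.9}$, from any position. By \eqref{eq:speed}, it passes
from $x_i+7\rho$ to $x_{i+1}-6\rho$ within time $\rho^{3/2}$. Altogether,
it advances by one unit within time $\rho^{1.4}$. Over such a time, (G1)
bounds the increments of $B^2$ by $\delta$.

\paragraph{Step 3: following a track.}
Say that the path is \emph{captured} by the lane $\ell$ of strip $i$ at
time $u$ if
\[
x_i+8\rho\le X_u\le x_{i+1}-15\rho,\qquad
|Y_u-\ell|\le\tfrac1{2K}-3\delta .
\]
Suppose this holds. Let $v$ and $v'$ be the first later times at which $X$
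reaches $x_{i+1}-8\rho$ and $x_{i+1}+8\rho$, respectively.

During $[u,v]$ we have $X>x_i+7\rho$, so no jet acts. The function
$Z_q=Y_q-\ell-(B^2_q-B^2_u)$ satisfies
\[
\dot Z_q=-\gamma\chi(\xi(X_q))\sin\big(2\pi K(Z_q+B^2_q-B^2_u)\big).
\]
When $2\delta\le|Z|\le\frac1{2K}-2\delta$, the sine has the sign of $Z$ and
modulus at least $\delta$. So $|Z|$ decreases at rate at least
$\gamma\delta\chi$ until it reaches $2\delta$, and it then stays at most
$2\delta$. By \eqref{eq:speed}, crossing an interval of length $5\rho$ on
which $\chi=1$ takes time at least $3\rho/\beta$, and
$\gamma\delta\cdot3\rho/\beta\ge1$. From the end of any such crossing until
time $v$, we therefore have
\begin{equation}\label{eq:focused}
|Y-\ell|\le3\delta .
\end{equation}
The path crosses $[x_{i+1}-15\rho,x_{i+1}-10\rho]$, so \eqref{eq:focused}
holds at time $v$.

During $[v,v']$ we have $X>x_{i+1}-9\rho$, so $\chi=0$. Also
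$v'-v\le\rho^{1.9}$. The path crosses $[x_{i+1}-\rho,x_{i+1}+\rho]$, where
$b=0$ and $g=1$, and by (G1) this takes time at least $\rho^{2.1}$. The
displacement $\beta\int_v^{v'}g$ due to the jet thus lies in
$[\rho^{0.6},\rho^{0.4}]$, and
\[
\rho^{0.6}-4\delta\le s_{i+1}(Y_{v'}-\ell)\le\rho^{0.4}+4\delta .
\]
Since $\delta=o(\rho^{0.6})$, at time $v'$ the path is captured by the lane
$\ell+s_{i+1}/(2K)$ of strip $i+1$. This is the next lane of the same
track.

By induction, a captured path follows its track up to time $T$. In every
later strip $i$, it crosses $[x_i+10\rho,x_i+15\rho]$ before entering
$\{\xi\ge15\}$. So, once it has passed into the next strip, it satisfies
\eqref{eq:focused} and lies in a box of its track whenever
$\xi(X)\ge15$.

\paragraph{Step 4: mixing of $X$.}
Write $w(x)=\beta b(\xi(x))$, and define $\phi$ by
\[
\phi'(x)=\int_{-\infty}^x\exp\Big(-\int_q^xw\Big)dq .
\]
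Then $\phi'$ is periodic and $\phi''+w\phi'=1$. The bounds
$\beta\big(\frac{x-q}2-12\rho\big)_+\le\int_q^xw\le\beta(x-q)$ give
$\beta^{-1}\le\phi'\le25\rho$. Put $\Lambda=\phi(x+K)-\phi(x)\le25K\rho$.

For independent copies $X,X'$, the difference $\phi(X)-\phi(X')$ is a
martingale whose quadratic variation grows at rate at least $4\beta^{-2}$.
It lies in $\Lambda\ZZ$ exactly when $X\equiv X'$ modulo $K$. By optional
stopping, this happens after expected time at most
$\Lambda^2\beta^2/16=O(\rho^{-1})=o(t)$. In particular, for $u\ge t$ the law
of $X_u$ modulo one is within total variation $o(1)$ of its stationary law.

On $\mathcal G$, during $[0,1]$ the path visits $O(\beta)$ components of
$\{\xi<15\}$. By Step 2 it spends time at most $2\rho^{1.9}$ in each.
Starting from stationarity, we see that $\{\xi<15\}$ has stationary
probability $O(\rho^{0.4})+o(1)$. Hence, for every $u\ge t$,
\begin{equation}\label{eq:inroom}
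\Pr\big(\xi(X_u)\ge15\big)=1-o(1).
\end{equation}
A path started in a box is captured at time zero. So Step 3 and
\eqref{eq:inroom} prove (C1).

\paragraph{Step 5: arbitrary starting points.}
Let $\tau$ be the first time $X$ is at the midpoint of a strip. On
$\mathcal G$ we have $\tau\le1$, and $X$ stays within $\rho$ of that
midpoint during $[\tau,\tau+\rho^3]$.

If the path is not captured at $\tau$, then $|Y_\tau-y^*|<3\delta$ for some
$y^*$ midway between two lanes. Put $Z=Y-y^*$ and $q=\gamma Z^2$. While
$|Z|\le3\delta$ and $\xi(X)\ge15$, the drift of $Z$ is
$\gamma\sin(2\pi KZ)$. By It\^o's formula, $\log(1+\gamma Z^2)$ then has
drift at least
\[
2\gamma\frac{1-q}{(1+q)^2}+2\gamma\frac q{1+q}
=2\gamma\frac{1+q^2}{(1+q)^2}\ge\gamma .
\]
The expected time to leave this region is thus at most
$\gamma^{-1}\log(1+\gamma)=o(\rho^3)$. So with probability $1-o(1)$ the path
is captured by time $\tau+\rho^3$. Step 3 and \eqref{eq:inroom} now prove
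(C3).

\paragraph{Step 6: coupling within a cluster.}
Lift two points of one cluster to the same track. Tracks are invariant
under $x\mapsto x+K$. Run the two diffusions independently until
$X\equiv X'$ modulo $K$, and use the same increments of $B^1$ afterward.
By Step 4 this happens before $t/2$ with probability $1-o(1)$. Keep the
noises of $Y,Y'$ independent until these coordinates subsequently meet, and
equal from then on. Each copy has its own good event, of probability
$1-o(1)$.

Let $\tau$ be the first time after $t/2$ at which $X$ is at the midpoint of
a strip. On the events above, $\tau\le t/2+1$. By Step 3, throughout
$[\tau,\tau+\rho^3]$ both paths are in $\{\xi\ge15\}$ and within $3\delta$
of the same lane. In that region, and until they meet, $Z=|Y-Y'|$ has drift
at most $-\gamma Z$ and variance $4$ per unit time. With $q=\sqrt\gamma Z$,
the drift of $\log(1+q)$ is at most
\[
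-\gamma\Big(\frac2{(1+q)^2}+\frac q{1+q}\Big)\le-\frac\gamma2 .
\]
The expected time until the paths meet or leave the region is therefore at
most $2\gamma^{-1}\log(1+\sqrt\gamma)=o(\rho^3)$. So they meet with
probability $1-o(1)$. The remaining coordinates can be coupled in expected
time $O(1)$. The two diffusions thus agree from time $t$ on with probability
$1-o(1)$, which proves (C2). \qed

\section*{Proof of Theorem \ref{thm:finite}(a)}

Now $\rho$ and $s$ are fixed, and $L\to\infty$. Let
$\nabla_ef(z)=L(f(z+e/L)-f(z))$. The walk has generator
$\Delta_L+\sum_ec_e\nabla_e$, where $\Delta_L$ is the grid Laplacian and
$|c_e|\le\|r_s\|_\infty/2$. Denote its semigroup by $P^L_u$.

On smooth functions this generator differs from $\Ho_{r_s}$ by $O(1/L)$.
Duhamel's formula gives
\begin{equation}\label{eq:conv}
\sup_{u\le T}\ \max_z\ |P_u^Lf(z)-P_uf(z)|\longrightarrow0
\end{equation}
for smooth $f$. Both semigroups are contractions, so \eqref{eq:conv} holds
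uniformly for $f$ in any compact subset of $C(\M)$.

Take continuous functions increasing to the indicator of the interior of
$C_k$. The boundary of $C_k$ has measure zero, $P_u(z,\cdot)$ has a density,
and $[t,T]\times C_k$ is compact. So one of these functions satisfies
$P_uf(z)>1-3\eta/2$ on that whole set. Then \eqref{eq:conv} gives (C1) with
$2\eta$. The same argument gives (C3). The fraction of nodes in $C_k$ tends
to its volume.

For (C2) we need a smoothing estimate. The one-dimensional lattice heat
kernel is unimodal, with maximum $O(1/(L\sqrt u))$. Hence
$\|\nabla_ee^{u\Delta_L}f\|_\infty\le Cu^{-1/2}\|f\|_\infty$. For a grid
function $0\le f\le1$, put
\[
S=\sup_{0<u\le u_0}\sqrt u\,\max_e\|\nabla_eP^L_uf\|_\infty<\infty .
\]
Duhamel's formula gives $S\le C+C'\|r_s\|_\infty\sqrt{u_0}\,S$, where $C,C'$
depend only on $d$. For some $u_0\le1$ independent of $L$, we get
$S\le2C$.

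The functions $P^L_{u_0}f$ therefore extend to $[0,1]$-valued functions on
$\M$ with a common Lipschitz constant. These lie in a compact subset of
$C(\M)$. Applying \eqref{eq:conv} to them, together with (C2) for the
diffusion, gives
\[
|P^L_{t+u_0}f(z)-P^L_{t+u_0}f(z')|\le\eta+o(1)
\]
uniformly in $f$ and in grid points $z,z'\in C_k$. Total variation distance
does not increase with time, so (C2) holds with $2\eta$ on $[t+1,T]$. \qed

\end{document}
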